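# Note on Local Algorithms for Integrally Convex Function Minimization: An Exact Iteration Count and Nearly Tight Bounds in Tree-Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral convexity, due to Favati–Tardella (1990), is L♮-convexity without submodularity. Shioura (2006) showed that steepest descent on an L♮-convex function takes a number of iterations equal to a distance to the minimizers, and that no implementation of Kolmogorov's algorithm takes fewer. This note gives counterparts of both statements for every integrally convex function that has a minimizer. Let $n$ be the number of variables and $\mu$ the $\ell_\infty$-distance from the initial vector to the minimizers. Steepest descent in growing boxes takes exactly $\mu$ iterations if its neighborhood has radius $\max\{1,n-1\}$, and no smaller radius suffices for this algorithm. With radius one, $8d\mu$ moves suffice when an elimination forest of depth $d$ is given. For $\mu\ge4$, every randomized algorithm of radius one needs $\Omega(d\mu/\log^2 d)$ moves in the worst case over all dimensions. In terms of $n$ alone, the bounds are $n\mu$ and $\Omega(\mu\sqrt{n/\log n})$.

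## 1 Introduction

Integrally convex functions were introduced by Favati–Tardella [2]. They include the L♮-, M♮-, $\mathrm L^\natural_2$- and $\mathrm M^\natural_2$-convex functions and the multimodular functions. The submodular ones are exactly the L♮-convex functions [4]. See [10, 13] for background.

For an L♮-convex function, Shioura [16] proved that the number of iterations of Murota's steepest descent algorithm from $p^\circ$ equals the minimum of $\|(p^*-p^\circ)^+\|_\infty+\|(p^\circ-p^*)^+\|_\infty$ over all minimizers $p^*$. He also proved that Kolmogorov's algorithm never takes fewer. Refinements and extensions appear in [6, 7, 11, 12]. Exact counts in the $\ell_\infty$-distance are known for two larger subclasses of the integrally convex functions. Moriguchi–Murota–Tamura–Tardella [9] treat discrete midpoint convex functions with neighborhoods of radius two, and Tamura–Tsurumi [17] treat directed discrete midpoint convex functions with radius one. For the whole class, the analysis in [8, 13] bounds the number of descent steps by the number of lattice points in the search region.

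Our purpose is to extend the exact count to the whole class, and to find how many additional unit moves the loss of submodularity forces on an arbitrary local algorithm.

### 1.1 Integrally Convex Functions

Let $V$ be a set of $n\ge1$ elements. A *box* is a set $\{p\in\mathbf Z^V\mid a\le p\le b\}$ with $a,b\in\mathbf Z^V$ and $a\le b$. We write $t^+=\max\{t,0\}$. For $p\in\mathbf Z^V$ and $x\in\mathbf R^V$, put
$$N(p)=\{q\in\mathbf Z^V\mid \|q-p\|_\infty\le1\},\qquad I(x)=\{q\in\mathbf Z^V\mid \|q-x\|_\infty<1\}.$$
The *local convex extension* of $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is
$$\bar g(x)=\min\{\mathbf E\,g(X)\mid X\text{ is a random vector in }I(x),\ \mathbf EX=x\}.$$
A function $g$ with $\operatorname{dom}g=\{p\mid g(p)<+\infty\}\neq\emptyset$ is *integrally convex* if $\bar g$ is convex. Restriction to a box that meets $\operatorname{dom}g$ preserves this property.

We use two known results. The second sentence of Theorem 1 follows from the first by restriction.

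**Theorem 1** ([2]; [10, Theorem 3.21]). *For an integrally convex $g$, a vector $p\in\operatorname{dom}g$ is a minimizer if and only if it minimizes $g$ on $N(p)$. Likewise, $p$ minimizes $g$ on a box $Q\ni p$ if and only if it minimizes $g$ on $N(p)\cap Q$.*

**Theorem 2** ([17, Proposition 3.5]). *Let $g$ be L♮-convex and $p,q\in\mathbf Z^V$. Obtain $r$ from $(p+q)/2$ by rounding each component toward $p$. Then $g(p)+g(q)\ge g(r)+g(p+q-r)$.*

Throughout, $g$ is integrally convex, $\arg\min g\ne\emptyset$, and $p^\circ\in\operatorname{dom}g$ is the initial vector. We put
$$\mu=\min\{\|p^*-p^\circ\|_\infty\mid p^*\in\arg\min g\},\qquad B_k=\{p\in\mathbf Z^V\mid\|p-p^\circ\|_\infty\le k\}.$$

An *elimination forest* for $g$ is a rooted forest on $V$ such that $g$ is a sum of functions with values in $\mathbf R\cup\{+\infty\}$, each depending only on the variables of one root-to-leaf path. The summands need not be convex. Roots have depth 1, and $V_i$ is the set of vertices of depth $i$. The *tree-depth* of $g$ is the least depth of such a forest. It is 1 for a separable function, and it is always at most $n$, since any path through $V$ is an elimination forest.

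### 1.2 Local Algorithms

Let $\rho$ be a positive integer. A *local algorithm of radius $\rho$* generates integer vectors $p_0=p^\circ,p_1,p_2,\dots$ with $\|p_{t+1}-p_t\|_\infty\le\rho$. At $p_t$ it is shown all values of $g$ within distance $\rho$ of $p_t$. It may use memory, random bits and unlimited computation, and it may increase $g$ or leave $\operatorname{dom}g$. We count its *moves* until it reaches a minimizer. The radius is one unless stated otherwise. Murota's and Kolmogorov's algorithms are local.

Our first algorithm is that of [9], with the radius two replaced by a parameter.

**Box algorithm with radius $\rho$**

- S0: Set $p:=p^\circ$ and $k:=0$.
- S1: If $p$ minimizes $g$, then stop.
- S2: Set $k:=k+1$. Replace $p$ by any minimizer of $g$ on $\{q\in B_k\mid\|q-p\|_\infty\le\rho\}$, and go to S1.

An *iteration* is one execution of S2.

The following example shows that a constant radius does not give exactly $\mu$ iterations. Let $n\ge3$ and $m\ge n-1$. Define $g(p)=-2(p_1+\dots+p_{n-1})-p_n$ on the integer points with
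$$0\le p_i\le m\ \ (i<n),\qquad -m\le p_n\le0,\qquad p_1+\dots+p_n\le(n-1)(m-1), \tag{1}$$
and $g=+\infty$ elsewhere. This function is laminar convex, hence M♮-convex and integrally convex [10]. Take $p^\circ=0$. For $k<m$, the unique minimizer on $B_k$ is $(k,\dots,k,0)$. The unique global minimizer is $(m,\dots,m,-(n-1))$, so $\mu=m$. If $\rho\le n-2$, the $m$-th iteration cannot reach it.

Our second algorithm has radius one and is given an elimination forest of depth $d$.

**Forest algorithm**

- S0: Set $p:=p^\circ$ and $k:=0$.
- S1: If $p$ minimizes $g$, then stop. If $p$ does not minimize $g$ on $B_k$, then set $R:=k$ and go to S2. Otherwise move to a minimizer of $g$ on $N(p)$, set $k:=k+1$, and repeat S1.
- S2: Set $Q:=\{p\}$. For $i=d,d-1,\dots,1$, perform the following $2R$ times.
  - S2-1: For every $v\in V_i$, extend the interval of $Q$ in coordinate $v$ by one at both ends. Replace $Q$ by $Q\cap B_R$.
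  - S2-2: If $p$ does not minimize $g$ on $N(p)\cap Q$, move to a vector that does.
- S3: If $p$ minimizes $g$, then stop. Otherwise set $R:=2R$ and go to S2.

By Theorem 1, every test in both algorithms uses only the values on $N(p)$. Neither algorithm needs to know $\mu$.

### 1.3 Results

**Theorem 3.** *For an integrally convex $g$, the box algorithm with radius $\rho\ge\max\{1,n-1\}$ takes exactly $\mu$ iterations. For $n\ge3$, no smaller radius has this property for all integrally convex $g$. Replacing each iteration by at most $n$ unit moves gives a local algorithm with at most $n\mu$ moves.*

**Theorem 4.** *For an integrally convex $g$ with a given elimination forest of depth $d$, the forest algorithm finds a minimizer in at most $8d\mu$ moves, each of which decreases $g$. If $g$ is L♮-convex, it makes exactly $\mu$ moves.*

The last sentence of Theorem 4 is the count of [17], and it is at most the count of [16]. The next theorem shows that the factor $d$ is nearly the best possible.

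**Theorem 5.** *For all integers $J\ge2$, $\rho\ge1$ and $\mu\ge4\rho$, there is a family of integer-valued integrally convex functions with the following properties, where $p^\circ=0$.*

(i) *The functions have $O(J^2\log J)$ variables and a common elimination forest of depth $O(J\log^2J)$.*

(ii) *Each has a unique minimizer, at distance $\mu$ from $p^\circ$, and satisfies $g(p^\circ)-\min g\le J^{O(J)}\mu$.*

(iii) *For every randomized local algorithm of radius $\rho$, even one that knows the family, there is a member on which it needs more than $J\lfloor\mu/(4\rho)\rfloor$ moves with probability at least $1/2$.*

**Corollary 6.** *Let $\mu\ge4$. For integrally convex functions, the worst-case expected number of moves of an optimal local algorithm is bounded as follows, for all sufficiently large $d$, $\Delta$ and $n$.*

| Instances | Lower bound | Upper bound |
|---|---|---|
| given elimination forest of depth at most $d$; any dimension | $\Omega(d\mu/\log^2d)$ | $8d\mu$ |
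| integer-valued, $g(p^\circ)-\min g\le\Delta$, $\mu\le\sqrt\Delta$; any dimension | $\Omega(\mu\log\Delta/\log\log\Delta)$ | $O(\mu\log\Delta)$ |
| $n$ variables | $\Omega(\mu\sqrt{n/\log n})$ | $n\mu$ |

*Moreover, a local algorithm that finishes within $\mu$ moves on every instance with $n$ variables must have radius $\Omega(\sqrt{n/\log n})$.*

The first two rows are tight up to factors $\log^2 d$ and $\log\log\Delta$, respectively. The third row leaves a polynomial gap, which we do not close. The upper bound in the second row is the standard geometric convergence estimate.

These results count moves, not function evaluations. One unit move may inspect $3^n$ values. Exponentially many evaluations are unavoidable, since every function on $\{0,1\}^V$ is integrally convex. The scaling algorithm of [8] depends logarithmically on the size of the domain, but it makes long jumps and is not local. For chasing general convex bodies in $\ell_\infty$, the optimal competitive ratio is $n$ [3, 15]. There the adversary chooses the requests freely, whereas in Theorem 5 all answers must come from one integrally convex function.

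## 2 Analysis of the Number of Iterations

We first prove the upper bounds. Both rest on the fact that relaxing the bounds on one variable by one unit moves a minimizer by at most one unit.

### 2.1 Analysis of the Box Algorithm

**Lemma 7.** *Let $p,q\in\operatorname{dom}g$ and $D=\|q-p\|_\infty\ge1$. There is a random vector $X\in N(p)$, lying componentwise between $p$ and $q$, such that $\|X-q\|_\infty\le D-1$ and*
$$\mathbf EX=p+\frac{q-p}{D},\qquad \mathbf E\,g(X)\le\Bigl(1-\frac1D\Bigr)g(p)+\frac1D\,g(q).$$

*Proof.* Put $x=p+(q-p)/D$, and let $X$ attain $\bar g(x)$. Convexity of $\bar g$ gives the bound on $\mathbf E\,g(X)$. Every integer bound on a component of $x$ also holds for that component of $X\in I(x)$. This gives the remaining claims. □

If $p$ is not a minimizer and $q$ is a nearest one, Lemma 7 gives a neighbor of $p$ that has a smaller value and is closer to $q$. Thus a decreasing path of exactly $\mu$ unit moves always exists. Theorem 5 shows that a local algorithm cannot in general find it.

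**Lemma 8.** *Let $Q\subseteq Q'$ be boxes that differ only in one coordinate $v$, by at most one at each end. If $p\in\operatorname{dom}g$ minimizes $g$ on $Q$, then $N(p)$ contains a minimizer of $g$ on $Q'$.*

*Proof.* Let $q$ minimize $g$ on $Q'$. We may assume $g(q)<g(p)$, so $q\notin Q$. By symmetry, assume $q(v)=b+1$, where $b$ is the upper bound of $Q$ in coordinate $v$.

Take $X$ and $D$ from Lemma 7. Then $X\in Q'$, and $X\notin Q$ holds exactly on the event $A=\{X(v)=b+1\}$. Outside $A$ we have $g(X)\ge g(p)$. Since $\mathbf E\,g(X)<g(p)$, the event $A$ has positive probability. As $X\in N(p)$, this forces $p(v)=b$. Hence $\Pr(A)=\mathbf EX(v)-b=1/D$, and
$$\Bigl(1-\frac1D\Bigr)g(p)+\frac1D\,\mathbf E[g(X)\mid A]\le\mathbf E\,g(X)\le\Bigl(1-\frac1D\Bigr)g(p)+\frac1D\,g(q).$$
Therefore some value of $X$ satisfies $g(X)\le g(q)$. □

**Lemma 9.** *Let $k\ge1$, and let $p$ minimize $g$ on $B_{k-1}$. Among the minimizers of $g$ on $B_k$, choose $q$ with $\|q-p\|_1$ least.*

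(i) *We have $\|q-p\|_\infty\le\max\{1,n-1\}$.*

(ii) ([17]) *If $g$ is L♮-convex, then $\|q-p\|_\infty\le1$.*

*Proof.* Let $Q'$ be the smallest box containing $p$ and $q$. By its choice, $q$ is the only minimizer of $g$ on $Q'$. We may assume $|q(v)-p(v)|\ge2$ for some $v$.

[Proof of (i)] The vector $p$ minimizes $g$ on $Q=Q'\cap B_{k-1}$. The box $Q'$ arises from $Q$ by extending each coordinate by at most one. Extend coordinate $v$ first. Every added point has $v$-th component $q(v)$ and so lies outside $N(p)$. By Theorem 1, $p$ is still a minimizer on the enlarged box.

Now extend the other $n-1$ coordinates one at a time, applying Lemma 8 each time. This yields a minimizer on $Q'$ within distance $n-1$ of $p$, and that minimizer is $q$.

[Proof of (ii)] Take $r$ as in Theorem 2. Since the rounding is toward $p$, we have $r\in B_{k-1}$, and so $g(r)\ge g(p)$. Thus $q'=p+q-r$ satisfies $g(q')\le g(q)$. But $q'\in Q'$ and $q'(v)\ne q(v)$, a contradiction. □

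*Proof of Theorem 3.* By Lemma 9 (i) and induction, $p$ minimizes $g$ on $B_k$ after the $k$-th iteration. Such a vector is a global minimizer if and only if $k\ge\mu$. This gives the exact count. Example (1) shows that the radius cannot be reduced.

For the last claim, enlarge $B_{k-1}$ to $B_k$ one coordinate at a time. After each enlargement, move to a minimizer on the intersection of $N(p)$ with the current box. By Lemma 8, this vector minimizes $g$ on the whole current box. □

### 2.2 Analysis of the Forest Algorithm

Variables of equal depth do not interact while their ancestors are fixed. Their bounds can therefore be relaxed simultaneously.

**Lemma 10.** *After each execution of S2-2, the vector $p$ minimizes $g$ on $Q$. At the end of S2, it minimizes $g$ on $B_R$.*

*Proof.* Initially $p$ minimizes $g$ on $Q=\{p\}$. Suppose that $p$ minimizes $g$ on $Q$, and that S2-1 enlarges $Q$ to $Q'$ at depth $i$.

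All variables of depth less than $i$ are constant on $Q'$. For $v\in V_i$, let $W_v$ consist of $v$ and its descendants. These sets partition the remaining variables, and a root-to-leaf path meets at most one of them. Hence there are a constant $c$ and functions $f_v$, all finite at $p$, with
$$g(q)=c+\sum_{v\in V_i}f_v(q|_{W_v})\qquad(q\in Q').$$

For each $v\in V_i$, apply Lemma 8 to the enlargement of $Q$ in coordinate $v$ alone. We obtain $q^v\in N(p)$ whose restriction to $W_v$ minimizes $f_v$ on the projection of $Q'$ to $W_v$. Together with the fixed variables, these restrictions form a vector in $N(p)$ that minimizes $g$ on $Q'$. This proves the first claim.

Since $p\in B_R$, the $2R$ extensions bring every interval to its full range in $B_R$. Thus $Q=B_R$ at the end of S2. □

*Proof of Theorem 4.* Every move decreases $g$, by Theorem 1 in S1 and by definition in S2-2. A move in S1 is made only when $p$ minimizes $g$ on $B_k$ but not globally, and hence only when $k<\mu$. So S1 makes $k_0\le\mu$ moves, and $p\in B_k$ throughout S1.

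If S2 is reached, then $k_0\ge1$ and $R$ takes the values $k_0,2k_0,\dots,R^*$. By Lemma 10, $R$ is doubled only when $R<\mu$. Therefore $R^*<2\mu$, and the total number of moves is at most
$$k_0+2d(2R^*-k_0)\le4dR^*\le8d\mu.$$

Suppose that $g$ is L♮-convex. Since $N(p)\subseteq B_{k+1}$, Lemma 9 (ii) shows by induction that $p$ always minimizes $g$ on $B_k$. The algorithm then stops in S1 with $k=\mu$. □

### 2.3 Analysis of Arbitrary Local Algorithms

The hard functions have $J$ layers of variables, and each variable has a hidden sign. A layer stays invisible until some variables of the preceding layer have travelled a distance of order $\mu$ in the correct directions. Lemma 8 limits how this can be arranged, because a unit change in one variable can shift the optimal position of another by at most one. We therefore use wide layers whose blocks respond to the preceding layer one after another.

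#### 2.3.1 Construction of the Functions

Put
$$L=2\lceil16\ln(4J^3)\rceil,\qquad U=L\mu/2,\qquad M=2J,\qquad m_j=2(J-j)+1\quad(0\le j\le J).$$
Note that $U$ is an integer. For $1\le j\le J$, *layer* $j$ consists of $m_j$ *blocks* $V_{j1},\dots,V_{jm_j}$, each of $L$ variables. Let $V$ be the disjoint union of all blocks. There are $J^2$ blocks, so $n=LJ^2$.

Let $\sigma\in\{-1,1\}^V$ and $C=[-\mu,\mu]^V$. Put $S_0(x)=m_0U$. For $x\in C$, $1\le j\le J$ and $1\le k\le m_j$, define
$$
\begin{aligned}
s_{jk}(x)&=\sum_{v\in V_{jk}}\sigma(v)x(v), &\qquad S_j(x)&=\sum_{k=1}^{m_j}\bigl(s_{jk}(x)-U\bigr)^+,\\
h_{jk}(x)&=\bigl(S_{j-1}(x)-kU-s_{jk}(x)\bigr)^+, &\qquad G_j(x)&=\sum_{i=1}^{j}M^{J-i}\sum_{k=1}^{m_i}h_{ik}(x).
\end{aligned}
$$
All these functions are convex, and $|s_{jk}|\le2U$ on $C$. The function $G_j$ depends only on the signs in layers $1,\dots,j$. Let $g_\sigma$ equal $G_J$ on $C\cap\mathbf Z^V$ and $+\infty$ elsewhere.

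Sums of integrally convex functions need not be integrally convex, so we check the definition directly. We use the familiar rounding of partial sums with one common random shift; see [1] for roundings of this kind. The essential step is to let the order of summation depend on the point being rounded.

**Lemma 11.** *The function $g_\sigma$ is integrally convex.*

*Proof.* Outside $C$ we have $\bar g_\sigma=+\infty$. On $C$, convexity of $G_J$ gives $\bar g_\sigma\ge G_J$. It therefore suffices to find, for each $x\in C$, a random $X\in I(x)$ with
$$\mathbf EX=x,\qquad \mathbf E\,h_{jk}(X)=h_{jk}(x)\quad\text{for all }j,k. \tag{2}$$

[Construction of $X$] Put $A_j=\{k\mid s_{jk}(x)\ge U\}$ and
$$e_{jk}=\lfloor S_{j-1}(x)\rfloor-kU-\lfloor s_{jk}(x)\rfloor.$$
Call the block $V_{jk}$ *critical* if $e_{jk}=0$ and $s_{jk}(x)<2U$. A critical block with $k\in A_j$ satisfies
$$U\le\lfloor S_{j-1}(x)\rfloor-kU<2U.$$
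Hence each layer has at most one critical block with $k\in A_j$.

We partition $V$ into ordered lists. For each $j$, one list consists of the blocks $V_{jk}$ with $k\in A_j$, placed one after another. If one of these blocks is critical, it comes first. Every other block forms a list by itself. Thus every critical block is an initial segment of its list.

Choose a single $\xi$ uniformly from $[0,1)$. For a list $v_1,\dots,v_r$, put $T_i=\sum_{l\le i}\sigma(v_l)x(v_l)$ with $T_0=0$, and define
$$X(v_i)=\sigma(v_i)\bigl(\lfloor T_i+\xi\rfloor-\lfloor T_{i-1}+\xi\rfloor\bigr).$$
The signed sum over any consecutive part of a list is then rounded to its floor or its ceiling, and its mean is preserved. The signed sum $T$ over an initial segment is rounded to $\lfloor T+\xi\rfloor$. In particular, $X\in I(x)\subseteq C$ and $\mathbf EX=x$.

[Proof of (2)] Since $U$ is an integer, $s_{jk}(X)\ge U$ for $k\in A_j$, and $s_{jk}(X)\le U$ for $k\notin A_j$. The blocks with $k\in A_j$ form a whole list, so
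$$S_j(X)=\sum_{k\in A_j}\bigl(s_{jk}(X)-U\bigr)=\lfloor S_j(x)+\xi\rfloor.$$
We also have $S_0(X)=\lfloor S_0(x)+\xi\rfloor$, because $S_0$ is an integer constant.

Fix $j$ and $k$, and put $Y=S_{j-1}(X)-kU-s_{jk}(X)$. Then $h_{jk}(X)=Y^+$ and $h_{jk}(x)=(\mathbf EY)^+$. It remains to show that $Y$ does not take both positive and negative values. Write $Y=e_{jk}+\delta-\delta'$, where
$$\delta=S_{j-1}(X)-\lfloor S_{j-1}(x)\rfloor\in\{0,1\},\qquad\delta'=s_{jk}(X)-\lfloor s_{jk}(x)\rfloor\in\{0,1\}.$$
There are three cases.

- If $e_{jk}\ne0$, the claim follows from $|\delta-\delta'|\le1$.
- If $e_{jk}=0$ and $s_{jk}(x)=2U$, then $\delta'=0$ and $Y\ge0$.
- Otherwise the block is critical, and hence an initial segment. Let $\theta$ and $\theta'$ be the fractional parts of $S_{j-1}(x)$ and $s_{jk}(x)$. Then $Y=\lfloor\theta+\xi\rfloor-\lfloor\theta'+\xi\rfloor$. This is always nonnegative if $\theta\ge\theta'$, and always nonpositive otherwise. □

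**Lemma 12.** *The family $\{g_\sigma\}$ satisfies* (i) *and* (ii) *of Theorem 5, and the minimizer of $g_\sigma$ is $\mu\sigma$.*

*Proof.* [Proof of (i)] We have $n=LJ^2=O(J^2\log J)$. Each $h_{jk}$ involves at most two consecutive layers, so we can use nested dissection [5]. Arrange the variables of a middle layer as a path starting at the root. Below its last vertex, attach the trees built recursively for the earlier layers and for the later layers. Any two consecutive layers then lie on one root-to-leaf path. This tree does not depend on $\sigma$, and its depth is at most $Lm_1(\lfloor\log_2J\rfloor+1)=O(J\log^2J)$.

[Proof of (ii)] Let $p\in C\cap\mathbf Z^V$ with $p\ne\mu\sigma$. Take the least $j$ for which $s_{jk}(p)<2U$ holds for some $k$. Then $S_{j-1}(p)=m_{j-1}U=(m_j+2)U$, and hence
$$S_{j-1}(p)-kU-s_{jk}(p)\ge2U-s_{jk}(p)\ge1.$$
Choose $v\in V_{jk}$ with $\sigma(v)p(v)<\mu$, and add $\sigma(v)$ to $p(v)$. This decreases $h_{jk}$ by one. The only other terms that can change are those of layer $j+1$, if $j<J$. There are $m_{j+1}<M$ of them, and each increases by at most one. Their weights are smaller than that of $h_{jk}$ by the factor $M$, so $g_\sigma$ strictly decreases. Thus $\mu\sigma$ is the unique minimizer.

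Finally, $g_\sigma\ge0$, and only the terms of layer 1 are positive at the origin. Therefore
$$g_\sigma(0)-\min g_\sigma\le M^{J-1}m_1(m_0-1)U\le M^{J+1}U=J^{O(J)}\mu.\qquad\square$$

#### 2.3.2 Lower Bound on the Number of Moves

We compare the algorithm with a run in which the layers are disclosed one at a time. This type of comparison is standard in oracle lower bounds; see Nemirovski [14].

*Proof of Theorem 5.* By Lemmas 11 and 12, only (iii) remains. Put $\tau=\lfloor\mu/(4\rho)\rfloor\ge1$. Choose $\sigma$ uniformly, and fix the random bits of the algorithm. We let the algorithm stay in place after it stops, and on any history for which it is undefined.

For $1\le j\le J$, let *period* $j$ consist of the times $t$ with $(j-1)\tau\le t<j\tau$. Define an auxiliary run $p'_0,p'_1,\dots,p'_{J\tau}$ as follows. During period $j$, the algorithm is shown the values of $G_j$ in $C$, and $+\infty$ outside $C$.

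Let $q_j$ be the componentwise projection of $p'_{(j-1)\tau}$ onto $C$. It depends only on the signs in layers before $j$. Given those signs, $s_{ik}(q_j)$ for $i\ge j$ is a sum of $L$ independent terms with mean zero and absolute value at most $\mu$. Hoeffding's inequality gives
$$\Pr\bigl(|s_{ik}(q_j)|>U/2\bigr)\le2\exp\Bigl(-\frac{(L\mu/4)^2}{2L\mu^2}\Bigr)=2e^{-L/32}\le\frac1{2J^3}.$$
There are at most $J^3$ triples $(j,i,k)$. So, with probability at least $1/2$,
$$|s_{ik}(q_j)|\le U/2\qquad(1\le j\le i\le J,\ 1\le k\le m_i). \tag{3}$$

Assume (3), and let $q\in C$ be a point shown in period $j$ of the auxiliary run. Then $\|q-p'_{(j-1)\tau}\|_\infty\le\rho\tau\le\mu/4$. Projection onto $C$ does not increase distances, so $\|q-q_j\|_\infty\le\mu/4$. It follows that
$$|s_{ik}(q)|\le U/2+L\mu/4=U\qquad(i\ge j,\ 1\le k\le m_i). \tag{4}$$
Thus $S_i(q)=0$ for all $i\ge j$. For $i>j$ we obtain $h_{ik}(q)=(-kU-s_{ik}(q))^+=0$. Hence $G_j(q)=g_\sigma(q)$.

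Every answer in the auxiliary run is therefore correct for $g_\sigma$. By induction on $t$, the true run satisfies $p_t=p'_t$ for all $t\le J\tau$. Each of these vectors is shown in some period, so it lies outside $C$ or satisfies $s_{J1}(p_t)\le U$ by (4). Since $s_{J1}(\mu\sigma)=2U$, none of them is the minimizer.

For every choice of the random bits, the algorithm thus needs more than $J\tau$ moves for at least half of all $\sigma$. By averaging, there is one $\sigma$ for which it does so with probability at least $1/2$. □

*Proof of Corollary 6.* [Lower bounds] Take $\rho=1$ in Theorem 5. Since $\lfloor\mu/4\rfloor\ge\mu/8$, the worst-case expected number of moves is at least $J\mu/16$. For the three rows, choose respectively
$$J=\Theta(d/\log^2d),\qquad J=\Theta(\log\Delta/\log\log\Delta),\qquad J=\Theta\bigl(\sqrt{n/\log n}\bigr),$$
with sufficiently small constants. In the second case this makes the factor $J^{O(J)}$ of Theorem 5 (ii) at most $\sqrt\Delta$. In the third case, add variables fixed at zero to reach dimension $n$.

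For the claim on the radius, use the third choice of $J$ with $\mu=4\rho$. More than $J$ moves are then needed with positive probability. An algorithm that always finishes within $\mu$ moves must therefore have $4\rho>J$.

[Upper bounds] The first and third rows follow from Theorems 4 and 3. For the second row, take $R=1,2,4,\dots$ in turn, and move to a best vector of $N(p)\cap B_R$ until no improvement is possible. By Lemma 7, each move multiplies $g(p)-\min_{B_R}g$ by at most $1-1/(2R)$. This difference is an integer of at most $\Delta$, so at most $2R\ln\Delta+1$ moves are made for each $R$. A global minimizer is reached once $R\ge\mu$. Summing over $R$ gives $O(\mu\log\Delta)$. □

## References

[1] D. Bertsimas, C.-P. Teo, and R. Vohra, On dependent randomized rounding algorithms, Oper. Res. Lett. 24 (1999), 105–114.

[2] P. Favati and F. Tardella, Convexity in nonlinear integer programming, Ricerca Operativa 53 (1990), 3–44.

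[3] J. Friedman and N. Linial, On convex body chasing, Discrete Comput. Geom. 9 (1993), 293–321.

[4] S. Fujishige and K. Murota, Notes on L-/M-convex functions and the separation theorems, Math. Programming 88 (2000), 129–146.

[5] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973), 345–363.

[6] H. Hirai, L-convexity on graph structures, J. Oper. Res. Soc. Japan 61 (2018), 71–109.

[7] V. Kolmogorov and A. Shioura, New algorithms for convex cost tension problem with application to computer vision, Discrete Optimization 6 (2009), 378–393.

[8] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella, Scaling, proximity, and optimization of integrally convex functions, Math. Programming 175 (2019), 119–154.

[9] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella, Discrete midpoint convexity, Math. Oper. Res. 45 (2020), 99–128.

[10] K. Murota, Discrete Convex Analysis, SIAM, 2003.

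[11] K. Murota and A. Shioura, Exact bounds for steepest descent algorithms of L-convex function minimization, Oper. Res. Lett. 42 (2014), 361–366.

[12] K. Murota and A. Shioura, Note on steepest descent algorithm for quasi L♮-convex function minimization, arXiv:2307.11491, 2023.

[13] K. Murota and A. Tamura, Recent progress on integrally convex functions, Japan J. Indust. Appl. Math. 40 (2023), 1445–1499.

[14] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994), 451–463.

[15] M. Sellke, Chasing convex bodies optimally, Proc. SODA 2020; arXiv:1905.11968.

[16] A. Shioura, Note on L♮-convex function minimization algorithms: Comparison of Murota's and Kolmogorov's algorithms, Technical Report METR 2006-03, University of Tokyo, 2006.

[17] A. Tamura and K. Tsurumi, Directed discrete midpoint convexity, arXiv:2001.11676, 2020.
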